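# The Limits of Loss-Based Upsampling as a Lever on Simplicity Bias in Linear Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

How much simplicity bias can reweighting remove, if all we know about an example is its loss under a proxy model? We study this question for multi-head linear self-attention on in-context linear regression, where upsampling high-loss examples has been proposed as a substitute for sharpness-aware minimization (SAM). Suppose examples are scored by the loss of their task. Among the features that the proxy has not learned, every rule that favors high loss *increases* simplicity bias. No function of the losses reduces a ratio of their learning times below its square root, and this limit is approached by keeping the *easiest* examples. For long contexts, we determine the largest entropy of learning times that a given set of checkpoints allows. We also show that upsampling hard examples can reproduce SAM's schedule if and only if the proxy is saved on every intermediate loss plateau. Versions of the reversal and of the square-root barrier also hold when each example is scored on a single query.

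## 1. Introduction

Linear attention trained from a small initialization learns the eigendirections of the input covariance one at a time. A direction with eigenvalue $\lambda$ is learned at a time proportional to $\lambda^{-2}$ (Zhang et al., 2025). Gangavarapu et al. (2026) measure this simplicity bias (SB) by the entropy of the learning times, and prove that a first-order model of SAM (Foret et al., 2021) raises that entropy. They then propose a cheaper route to the same effect: record each example's loss at a few checkpoints of a small proxy, and upsample the examples with high loss. They support this step by experiments, and their theorems do not cover it.

If we could reweight features directly, any schedule would be available. A loss, however, adds the contributions of all unlearned features into one number. This suggests two questions: *which learning schedules can be reached by looking only at losses, and is SAM's schedule one of them?*

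We answer by bounding all reweighting rules at once, including unbounded and non-monotone ones. A checkpoint distinguishes the features learned before it from those learned after it. Among the latter, a high loss mostly signals the strongest feature, so upsampling helps the feature that was already next in line. The weaker ones gain little. For example, if the weakest feature has a tenth of the variance of the strongest unlearned one, no rule based on task losses accelerates it by more than a factor of about $1.36$.

Section 4 gives sharp results for task losses, and Section 5 treats single-query losses. We work throughout with population gradient flow and the aligned initialization on which Gangavarapu et al. base their analysis.

## 2. Related work

**Simplicity Bias and Reweighting.** The closest theorem is due to Nguyen et al. (2024). In a convolutional model with two features, they show that amplifying the slow feature by a suitable factor reproduces the normalized gradient of a SAM step. Zhao and Thrampoulidis (2026) show that class reweighting compresses the learning times in an imbalanced classification model. In both results the intervention acts on a known feature or class. We allow any number of features and require the intervention to be computed from losses. Theorem 4.4 shows that two features is the only case in which one checkpoint suffices.

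**Limits of Data Selection.** Kolossov et al. (2023) study the statistical effect of selecting data with a surrogate model. The preprint arXiv:2512.02409 argues that bounded static reweighting preserves spectral tail exponents. Our bounds are uniform over all weights and concern individual features. Mindermann et al. (2022) observe that a high loss can reflect irreducible noise. Theorem 4.5 gives a threshold for this effect in terms of context length.

**Radially Reweighted Gaussians.** Two of our tools have precedents in robust statistics. Raymaekers and Rousseeuw (2019, Proposition 1) prove that radial weights preserve the order of covariance eigenvalues. This is the one-score case of Lemma C.1(ii). Dürre et al. (2016, Proposition 2) prove the counterpart of Lemma C.1(i) for one particular decreasing weight. We need versions for several scores, and prove them with the classical size-bias identity. To our knowledge, the consequences for training are new.

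## 3. Preliminaries

**Data Model.** Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1>\dots>\lambda_d>0$. An example consists of a task $w\sim\mathcal N(0,I_d)$ and independent inputs $x_1,\dots,x_N,x_q\sim\mathcal N(0,\Sigma)$, with labels $y_n=w^\top x_n$ and $y_q=w^\top x_q$. Put $\beta=\frac1N\sum_n y_nx_n$. The long-context limit, written $N=\infty$, has $\beta=\Sigma w$.

**Multi-Head Linear Self-attention.** With $d$ heads and rank-one keys and queries, the prediction is
$$\hat y=\sum_{i=1}^d v_i\,(k_i^\top\beta)(q_i^\top x_q).$$
Given example weights $\omega\ge0$, we run gradient flow on $\frac12\mathbb E[\omega(y_q-\hat y)^2]$. The initialization is aligned: $k_i=q_i=v_ie_i$ with $v_i=\varepsilon$. All weights considered below preserve alignment (Appendix A.1). The state is therefore described by $u_i=\lambda_iv_i^3$, with
$$\hat y_u=\sum_i u_i\beta_ix_{q,i}/\lambda_i .$$

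**Checkpoints.** A *checkpoint* is a proxy state $u\in[0,1]^d$. A proxy with $m$ aligned heads has $u_i=0$ for $i>m$ at all times. *Plateau $m$* is the state of the unweighted model after it has learned $m$ features:
$$u_i=\frac{N}{N+1+\operatorname{Tr}\Sigma/\lambda_i}\quad(i\le m),\qquad u_i=0\quad(i>m).$$

**Scores.** The *query loss* of an example is $(y_q-\hat y_u)^2$. Its *task loss* is $\ell_u=\mathbb E[(y_q-\hat y_u)^2\mid w]$. The task loss idealizes the practice of scoring a text by an average over many tokens.

**Rules.** Let $\ell_1,\dots,\ell_K$ be the losses at $K$ checkpoints. A *rule* is a weight $\omega=\phi(\ell_1,\dots,\ell_K)$, where $\phi\ge0$ is Borel, $\mathbb E\omega=1$, and $\mathbb E[\omega|w|^2|x_q|^2]<\infty$. A rule is *hard* if $\phi$ is nondecreasing in every argument and $\omega$ is not almost surely constant.

Duplicating the examples whose loss exceeds a threshold is a hard rule. So is duplicating one of two $k$-means clusters of loss trajectories, provided its center has the higher loss at every checkpoint.

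**Entropy as a Measure of Simplicity Bias.** For a positive sequence $t$, let $\operatorname{Ent}(t)=-\sum_i p_i\log p_i$ with $p_i=t_i/\sum_jt_j$. Lower entropy of the learning times means stronger SB. We write $t_B$ for the restriction of $t$ to an index set $B$.

## 4. Analyzing Feature Learning under Loss-Based Rules

In this section all rules use task losses. We first compute the learning times, then bound what any rule can do to them, and finally compare with SAM. The proofs are in Appendix A.

### 4.1 Training Dynamics on Reweighted Data

**Lemma 4.1 (Scores and learning times).** The task loss is $\ell_u=\sum_ic_i(u)w_i^2$, where
$$c_i(u)=\lambda_i\Big[(1-u_i)^2+\frac{u_i^2+|u|^2}{N}\Big].\tag{1}$$
For any rule, put $g_i=\mathbb E[\omega w_i^2]$. Then
$$\dot v_i=\lambda_i^2g_iv_i^2\Big(1-\frac{u_i}{u_i^*}\Big),\qquad u_i^*=\frac{N}{N+1+\sum_j\lambda_jg_j/(\lambda_ig_i)}.\tag{2}$$
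As $\varepsilon\to0$, the time at which $u_i$ reaches any fixed fraction of $u_i^*$ is $T_i/\varepsilon+O(1)$, where
$$T_i=\frac1{\lambda_i^2g_i}.$$

Thus $g_i$ is the factor by which the rule accelerates feature $i$. Without reweighting, $T_i=\lambda_i^{-2}$.

### 4.2 Hard Examples Increase Simplicity Bias among Unlearned Features

Let $I_0,I_1$ be the modified Bessel functions, and define
$$C_*=\sup_{x>0}\,2x\Big(1-\frac{I_1(x)}{I_0(x)}\Big).$$
This constant is finite by Lemma C.2. Numerically, $C_*\approx1.218$.

**Theorem 4.2 (Three limits on the lever).** Let $N\le\infty$. Suppose that all checkpoints vanish on $U=\{m+1,\dots,d\}$, and let $i<j$ be in $U$.

**(a) Reversal.** Every hard rule satisfies
$$T_j/T_i>(\lambda_i/\lambda_j)^2,\qquad \operatorname{Ent}(T_U)<\operatorname{Ent}(\lambda_U^{-2}).$$

**(b) Square-root barrier.** Every rule satisfies
$$T_j/T_i>\lambda_i/\lambda_j,\qquad \operatorname{Ent}(T_U)<\operatorname{Ent}(\lambda_U^{-1}).$$
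The rules $\omega\propto e^{-\ell_1/(2\delta)}$ approach equality, for all pairs at once, as $\delta\to0$.

**(c) Speed limit.** Every rule satisfies
$$g_j\le\frac{C_*}{1-\lambda_j/\lambda_i},$$
and the constant $C_*$ cannot be lowered.

Upsampling does help across a checkpoint. Take $N=\infty$ and one checkpoint on plateau $m$. A hard rule then has $g_i=1$ for $i\le m$ and, by Lemma C.1(i), $g_j>1$ for $j>m$.

This gain need not outweigh (a). Let $m\le d-2$, and send $\lambda_1,\dots,\lambda_m\to\infty$ with the rule and the other eigenvalues fixed. Then $T_U$ is unchanged and $T_1,\dots,T_m\to0$. Hence every hard rule lowers the entropy of the *whole* schedule once the learned features are strong enough.

> **Remark.** Among unlearned features, the rules that come closest to a uniform schedule keep the easiest examples. They make the schedule more even by slowing the strong features. By (c), no rule can instead make the much weaker features fast.

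### 4.3 The Best Schedule for a Given Set of Checkpoints

With several checkpoints, the optimum over all rules has a closed form.

**Theorem 4.3 (Exact value of a loss trajectory).** Let $N=\infty$, and take checkpoints on plateaus $0=m_1<\dots<m_K<d$. Put $m_{K+1}=d$ and $B_k=\{m_k+1,\dots,m_{k+1}\}$. Then, over all rules,
$$\sup_\omega e^{\operatorname{Ent}(T)}=\sum_{k=1}^K e^{\operatorname{Ent}(\lambda_{B_k}^{-1})},\qquad \inf_\omega\frac{\max_iT_i}{\min_iT_i}=\max_k\frac{\lambda_{m_k+1}}{\lambda_{m_{k+1}}}.$$

For a geometric spectrum with condition number $\kappa$, the original spread $\max T/\min T$ is $\kappa^2$. With $K$ optimally placed checkpoints, the infimum is $\kappa^{(\lceil d/K\rceil-1)/(d-1)}$, which is about $\kappa^{1/K}$ for large $d$.

### 4.4 Imitating SAM Takes One Checkpoint per Plateau

Gangavarapu et al. compare the early-training times
$$t_i^{\rm GD}=\int_\varepsilon^{c_0\lambda_i^{-1/3}}\frac{dv}{\lambda_i^2v^2},\qquad t_i^{\rm SAM}=\int_\varepsilon^{c_0\lambda_i^{-1/3}}\frac{dv}{\lambda_i^2v(v-\hat\rho)}.$$
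Here $c_0$ is a small constant, $\rho$ is the SAM radius, and $0<\hat\rho=2\rho/\sqrt3<\varepsilon$.

As they show, the ratio $h_i=t_i^{\rm SAM}/t_i^{\rm GD}$ is strictly decreasing in $i$. It is an average of the decreasing function $v/(v-\hat\rho)$ over an interval that grows with $i$.

By (2), a rule replaces $t_i^{\rm GD}$ with $t_i^{\rm GD}/g_i$. The rule therefore reproduces SAM's schedule, up to a common time scale, exactly when $1/g_i\propto h_i$.

**Theorem 4.4 (When upsampling can imitate SAM).** Fix any $h_1>\dots>h_d>0$. There is $N_0$ such that the following holds for $N_0\le N\le\infty$ and every set $P\subseteq\{0,\dots,d\}$ of plateaus. A hard rule that uses the checkpoints in $P$ and satisfies $1/g_i\propto h_i$ exists if and only if
$$P\supseteq\{1,\dots,d-1\}.$$

Taking $h_i=\lambda_i^2$ shows that the same $d-1$ checkpoints are necessary and sufficient for a hard rule to remove SB entirely. In either case the proxy must already have learned every feature except the last.

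The context must also be long. With a short context, the estimation noise of a learned feature can exceed the entire signal of an unlearned one.

**Theorem 4.5 (Context-length threshold).** Let $N<\infty$.

**(a)** If $\lambda_i/\lambda_j\ge(N+3)/2$, then every hard rule, with any checkpoints in $[0,1]^d$, satisfies $T_j/T_i>(\lambda_i/\lambda_j)^2$.

**(b)** If $d=2$ and $\lambda_1/\lambda_2\le(N+2)/2$, then every hard rule that uses only plateau $1$ satisfies $T_2/T_1<(\lambda_1/\lambda_2)^2$.

By (2), reweighted training stays in $[0,1]^d$ for small $\varepsilon$. Part (a) therefore also covers checkpoints taken during a loss drop, and repeated rounds of upsampling and retraining.

## 5. Scoring Each Example on a Single Query

Selecting on the query loss correlates the features, so the heads no longer evolve independently. Learning one feature changes the signal left for the others. Nevertheless, each limit in Theorem 4.2 has a counterpart.

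Take one checkpoint on plateau $m\le d-2$, and let $U=\{m+1,\dots,d\}$. Fix $\theta\in(0,1)$. Let $t_i$ be the first time that $u_i=\theta$, and let $t_{\rm all}$ be the first time that $u_i\ge\theta$ for all $i\in U$. Without reweighting, $\varepsilon t_i\to\lambda_i^{-2}$ whenever $\theta<u_i^*$.

**Theorem 5.1 (Single-query rules).** All limits below are as $\varepsilon\to0$.

**(a)** Fix a bounded nondecreasing $\phi$ that is not almost everywhere constant. For $N=\infty$ and for all sufficiently large $N$, the resulting hard rule satisfies
$$\liminf\frac{t_j}{t_{m+1}}>\Big(\frac{\lambda_{m+1}}{\lambda_j}\Big)^2\qquad\text{for all }j>m+1.$$

**(b)** For $N=\infty$, every rule satisfies, for all sufficiently small $\theta$,
$$\liminf\frac{t_{\rm all}}{t_{m+1}}\ge\frac1{|U|}\sum_{i\in U}\frac{\lambda_{m+1}}{\lambda_i}.$$

**(c)** For $N=\infty$, every rule satisfies
$$\liminf\varepsilon t_d\ge\lambda_d^{-2}\cdot\frac{\big(1-\sqrt{\lambda_d/\lambda_{m+1}}\big)^2}{7\sum_{i\in U}\lambda_d/\lambda_i}.$$

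The proof is in Appendix B. Part (a) covers the practical procedure of duplicating the high-loss examples. Part (b) is the square-root barrier up to a factor of at most $|U|$. Part (c) shows that, for a geometric spectrum, the last feature can be accelerated only by a factor independent of $d$ and of the rule. We do not claim that the constants in (b) and (c) are sharp.

## 6. Conclusion

We determined how far proxy losses can reshape feature learning in linear attention. Upsampling hard examples narrows the gap across a checkpoint and widens the gaps after it. Other rules can at best halve those later gaps on a logarithmic scale, and imitating SAM requires a checkpoint on every intermediate plateau.

These results concern learning times. They do not contradict the reported accuracy gains of upsampling, but they show that a SAM-like schedule cannot be the general explanation, even in this model. Random initialization and a sharp single-query analogue of Theorem 4.3 remain open.

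## Appendix A. Proofs for Task Losses

### A.1 Reweighted Dynamics: Proof of Lemma 4.1

Let $R=\mathbb E[\omega(y_q-\hat y)\beta x_q^\top]$. The flow is
$$\dot v_i=k_i^\top Rq_i,\qquad \dot k_i=v_iRq_i,\qquad \dot q_i=v_iR^\top k_i.$$
Change the sign of one coordinate of $w$ and of all the inputs. This preserves the data distribution, the labels and every $\hat y_u$. It therefore preserves $\omega$, for both task and query losses. Hence $R$ is diagonal at aligned states, alignment persists, and
$$\dot v_i=R_{ii}v_i^2.\tag{3}$$

Gaussian fourth moments give
$$\mathbb E[\beta_i\mid w]=\lambda_iw_i,\qquad \operatorname{Var}(\beta_i\mid w)=\frac{\lambda_i^2w_i^2+\lambda_i\sum_j\lambda_jw_j^2}{N}.$$
Substituting into $\ell_u=\sum_i\lambda_i\mathbb E[(w_i-u_i\beta_i/\lambda_i)^2\mid w]$ yields (1). When $\omega$ depends only on $w$, the same formulas give
$$R_{ii}=\lambda_i^2g_i-u_i\Big[\Big(1+\frac1N\Big)\lambda_i^2g_i+\frac{\lambda_i}N\sum_j\lambda_jg_j\Big],$$
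which is (2). Below a fixed fraction of $u_i^*$, we have $dt/dv_i=T_i(v_i^{-2}+O(v_i))$. Integrating from $\varepsilon$ gives the learning time. ∎

Write $\mathbf c_i=(c_i(u^{(k)}))_{k\le K}$ for the coefficients of feature $i$ at the checkpoints. The loss vector is then $\sum_iw_i^2\mathbf c_i$. We repeatedly use the exponential rules
$$\omega\propto\exp\Big(\frac12\sum_k\alpha_k\ell_k\Big),\qquad\text{for which}\qquad \frac1{g_i}=1-\sum_k\alpha_kc_i(u^{(k)}).\tag{4}$$
They are valid whenever all the right-hand sides are positive, since they only change the variances of the $w_i$.

### A.2 Unlearned Features: Proof of Theorem 4.2

For $i\in U$, equation (1) gives $\mathbf c_i=\lambda_i\mathbf b$, where $b_k=1+|u^{(k)}|^2/N>0$.

**(a)** By Lemma C.1(i), $1/g_i$ is strictly increasing on $U$. This gives the bound on ratios. For the entropy, apply Lemma C.3 to $T_i=\lambda_i^{-2}\cdot g_i^{-1}$.

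**(b)** By Lemma C.1(ii), $1/(\lambda_ig_i)$ is strictly increasing on $U$. This gives the bound on ratios, and Lemma C.3 applies to $T_i=\lambda_i^{-1}\cdot(\lambda_ig_i)^{-1}$. For the stated rules, (4) gives $1/g_i=1+\lambda_ib_1/\delta$. Hence $\delta T_i\to b_1/\lambda_i$.

**(c)** The weight depends on $(w_i,w_j)$ only through $s=\lambda_iw_i^2+\lambda_jw_j^2$. Conditioning on $s$ and the other coordinates, and using Lemma C.2, we get
$$(1-\lambda_j/\lambda_i)\,g_j\le C_*\,\mathbb E\omega=C_*.$$
For sharpness, take $N=\infty$, one checkpoint on plateau $d-2$, and $(i,j)=(d-1,d)$. The loss is then exactly $s$. Concentrating $\phi$ near a value of $s$ that nearly attains the supremum in Lemma C.2 approaches equality. ∎

### A.3 The Optimal Schedule: Proof of Theorem 4.3

**Step 1: Upper bound.** For $i\in B_k$, we have $\mathbf c_i=\lambda_i(1,\dots,1,0,\dots,0)$ with $k$ ones. By Lemma C.1(ii), $\lambda_iT_i$ is increasing on each block. This gives the lower bound on the spread.

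By Lemma C.3, it also gives $\operatorname{Ent}(T_{B_k})\le H_k:=\operatorname{Ent}(\lambda_{B_k}^{-1})$. Let $p_k$ be the share of $\sum_iT_i$ contributed by $B_k$. The chain rule for entropy and Jensen's inequality give
$$\operatorname{Ent}(T)\le\sum_kp_k(H_k-\log p_k)\le\log\sum_ke^{H_k}.$$
The second inequality is an equality when $p_k\propto e^{H_k}$.

**Step 2: Attainment.** With $\ell_{K+1}=0$, we have $\ell_k-\ell_{k+1}=\sum_{i\in B_k}\lambda_iw_i^2$. For any $\sigma_1,\dots,\sigma_K>0$, take
$$\omega\propto\exp\Big(-\frac1{2\delta}\sum_k\sigma_k(\ell_k-\ell_{k+1})\Big).$$
By (4), $\delta T_i\to\sigma_k/\lambda_i$ on $B_k$ as $\delta\to0$. Choosing the $\sigma_k$ so that $p_k\propto e^{H_k}$ attains the entropy bound in the limit. Choosing $\sigma_k=\lambda_{m_k+1}$ attains the spread bound. ∎

### A.4 Imitating SAM: Proof of Theorem 4.4

Let $c_{m,i}$ be the coefficient (1) on plateau $m$.

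**Step 1: Sufficiency.** By (4), it suffices to solve
$$\sigma h_i+\sum_{m=1}^{d-1}\alpha_mc_{m,i}=1\qquad(1\le i\le d)$$
with $\sigma>0$ and all $\alpha_m>0$. At $N=\infty$ we have $c_{m,i}=\lambda_i\mathbf 1_{i>m}$, so the system is triangular and nonsingular. Its solution is
$$\sigma=\frac1{h_1},\qquad \sum_{m<i}\alpha_m=\frac{1-h_i/h_1}{\lambda_i}.$$
The last expression is zero at $i=1$ and strictly increasing in $i$, so every $\alpha_m$ is positive. By continuity, the solution stays positive for large $N$.

**Step 2: Necessity.** Suppose that $m\in\{1,\dots,d-1\}$ is missing from $P$, and let $m'\in P$.

- If $m'<m$, then features $m$ and $m+1$ are both unlearned on plateau $m'$, so $c_{m',m}>c_{m',m+1}$.
- If $m'>m$, then both are learned. For $i\le m'$ we have $u_i=1-O(1/N)$, so $Nc_{m',i}\to(1+m')\lambda_i$. Hence $c_{m',m}\ge c_{m',m+1}$ for large $N$. At $N=\infty$ both sides vanish.

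Lemma C.1(i) gives $g_m\ge g_{m+1}$ for every hard rule. This contradicts $1/g_i\propto h_i$. ∎

### A.5 Short Contexts: Proof of Theorem 4.5

**(a)** Put $\mu=(N+3)/2\ge2$. In $\mu c_i/\lambda_i-c_j/\lambda_j$, the terms $u_l^2/N$ with $l\ne i$ have nonnegative coefficients. Also $(1-u_j)^2\le1$. Therefore
$$\mu\frac{c_i}{\lambda_i}-\frac{c_j}{\lambda_j}\ \ge\ \mu(1-u_i)^2+\frac{N+2}Nu_i^2-1\ \ge\ \Big(\frac2{N+3}+\frac N{N+2}\Big)^{-1}-1\ >\ 0,$$
where the second step is Cauchy–Schwarz. Since $\lambda_i\ge\mu\lambda_j$, we get $c_i>c_j$ at every checkpoint. Lemma C.1(i) gives $g_i>g_j$.

**(b)** Let $\delta=\lambda_2/\lambda_1\in[2/(N+2),1)$. On plateau $1$ we have $u_1=N/(N+2+\delta)$. By (1), $c_2>c_1$ is equivalent to
$$\delta(N+2+\delta)^2+\delta N>(2+\delta)^2+2N.$$
This holds because $\delta(N+2+\delta)^2\ge2(N+2)+4\delta$ and $\delta N>\delta^2$. Lemma C.1(i) gives $g_2>g_1$. ∎

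## Appendix B. Single-Query Losses: Proof of Theorem 5.1

**Step 1: Reduction at $N=\infty$.** Put $\xi_i=w_ix_{q,i}$ and $r=\sum_{i\in U}\xi_i$. Then $\omega=\phi(r^2)$ and $y_q-\hat y_u=\sum_i(1-u_i)\xi_i$.

The matrix $\mathbb E[\omega\xi\xi^\top]$ is positive definite, because $\xi$ has a density. It has no entries between $U$ and its complement, because the $\xi_i$ with $i\notin U$ are centered and independent of $\xi_U$.

Let $G$ be its $U$-block. Relabel $U$ as $\{1,\dots,n\}$ and put $b=G\mathbf 1$. By (3),
$$\dot v_i=\lambda_iv_i^2\,(b-Gu)_i.\tag{5}$$
The loss $L=(\mathbf 1-u)^\top G(\mathbf 1-u)$ decreases along this flow. Hence $u$ is bounded uniformly in time and in $\varepsilon\le1$, and each $v_i$ stays positive.

**Step 2: Structure of $b$ and $G$.** Put $a_i=\lambda_iw_i^2$ and $S=\sum_{i\le n}a_i$. Given $w$, the $\xi_i$ are independent $\mathcal N(0,a_i)$, and $r=\sqrt S\,Z$ with $Z$ standard normal. Gaussian conditioning gives
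$$\mathbb E[\xi_i\mid w,r]=\frac{a_ir}S,\qquad \mathbb E[\xi_i\xi_j\mid w,r]=\frac{a_ia_j}S(Z^2-1)\quad(i\ne j).$$
With $\psi(s)=\mathbb E[\phi(sZ^2)Z^2]$, it follows that
$$b_i=\lambda_i\,\mathbb E[\psi(S)w_i^2],\qquad G_{ij}=\mathbb E\Big[\frac{a_ia_j}S\operatorname{Cov}_Z\big(\phi(SZ^2),Z^2\big)\Big]\quad(i\ne j).$$
Lemma C.1(ii), applied to $\psi$, shows that every rule has
$$b_1>\dots>b_n>0.\tag{6}$$
For $\phi$ as in part (a), $\psi$ is strictly increasing and the covariance above is nonnegative. Lemma C.1(i) then gives
$$b_1/\lambda_1>b_j/\lambda_j\quad(j>1),\qquad G\ge0\ \text{entrywise}.\tag{7}$$

**Step 3: Finite $N$ for part (a).** Put $\zeta_i=\beta_ix_{q,i}/\lambda_i$, and let $\omega_N$ be the weight at context length $N$. Then
$$R_{ii}=\lambda_i\,\mathbb E[\omega_N(y_q-u^\top\zeta)\zeta_i].$$
As $N\to\infty$, we have $\zeta\to\xi$ in $L^2$, and the query loss tends to $r^2$ in probability. The function $\phi$ is bounded and has countably many discontinuities, while $r^2$ has a density. Hence $\mathbb E[\omega_N\zeta\zeta^\top]$ and $\mathbb E[\omega_Ny_q\zeta]$ converge to their values at $N=\infty$.

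The limiting matrix is positive definite, so the decrease of the loss bounds $u$ uniformly for large $N$. Therefore (5) holds with an error of absolute value at most $\delta$ added to $(b-Gu)_i$. Here $\delta\to0$ as $N\to\infty$, uniformly in time and in $\varepsilon$. At $N=\infty$ we take $\delta=0$.

**Step 4: The first drop.** Suppose that $\theta G_{11}<b_1$ and that $\delta$ is small. We claim that
$$\limsup\varepsilon t_1\le\frac1{\lambda_1(b_1-\delta)}.\tag{8}$$
Let $\sigma$ be the first time that $u_1=\theta$, or that $v_j=\sqrt\varepsilon$ for some $j>1$. On $[0,\sigma]$,
$$\dot v_1\ge\lambda_1v_1^2\big(b_1-\delta-G_{11}u_1-O(\varepsilon^{3/2})\big),$$
and the bracket is bounded below by a positive constant. Integrating in $v_1$ gives
$$\sigma\le\frac1{\lambda_1(b_1-\delta)\varepsilon}+O(1),\qquad \int_0^\sigma u_1\,dt=O(1).$$
For $j>1$ and $t\le\sigma$, integrating (5) now yields
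$$1/v_j(t)\ge1/\varepsilon-\lambda_j(b_j+\delta)\sigma-O(1).$$
By (6), the right side is at least a positive multiple of $1/\varepsilon$ when $\delta$ is small. Thus $v_j=O(\varepsilon)$ on $[0,\sigma]$. It follows that $\sigma=t_1$, which proves (8).

**Step 5: Part (a).** By (7), $b_1\ge G_{11}$, so Step 4 applies for every $\theta<1$. Also $(b-Gu)_j\le b_j$ at all times, so
$$\liminf\varepsilon t_j\ge\frac1{\lambda_j(b_j+\delta)}.$$
Together with (8), this gives
$$\liminf\frac{t_j}{t_1}\ge\frac{\lambda_1(b_1-\delta)}{\lambda_j(b_j+\delta)}.$$
By (7), this exceeds $(\lambda_1/\lambda_j)^2$ for small $\delta$.

**Step 6: Part (b).** We use a mirror-descent potential of the kind familiar from diagonal linear networks (Woodworth et al., 2020):
$$V=\sum_{i\le n}\Big(\frac1{\lambda_iv_i}+\frac{v_i^2}2\Big)\ge0.$$
By (5),
$$\dot V=\sum_i(u_i-1)[G(\mathbf 1-u)]_i=-L.\tag{9}$$
We have $\varepsilon V(0)\to\sum_i\lambda_i^{-1}$. Since $u$ is bounded, $V(t_{\rm all})=O(1)$. Moreover, $L(t)\le L(0)$, and $L(0)\to\sum_ib_i\le nb_1$ by (6). Integrating (9) gives
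$$\liminf\varepsilon t_{\rm all}\ge\frac{\sum_i\lambda_i^{-1}}{nb_1}.$$
Dividing by (8), which holds for $\theta<b_1/G_{11}$, proves (b).

**Step 7: Part (c).** Cauchy–Schwarz gives $[G(\mathbf 1-u)]_n\le\sqrt{G_{nn}L}$, and (9) gives $\int_0^\infty L\,dt\le V(0)$. Hence
$$\frac1\varepsilon-O(1)=\lambda_n\int_0^{t_n}[G(\mathbf 1-u)]_n\,dt\le\lambda_n\sqrt{G_{nn}\,t_nV(0)}.$$
It follows that
$$\liminf\varepsilon t_n\ge\Big(\lambda_n^2G_{nn}\sum_i\lambda_i^{-1}\Big)^{-1}.\tag{10}$$

To bound $G_{nn}$, write $\xi_i=\frac12\sqrt{\lambda_i}(A_i^2-B_i^2)$. The variables $A_i,B_i=(w_i\pm x_{q,i}/\sqrt{\lambda_i})/\sqrt2$ are independent standard normals.

The weight depends on $(A_1,A_n)$ only through $\sqrt{\lambda_1}A_1^2+\sqrt{\lambda_n}A_n^2$. By Lemma C.2,
$$\mathbb E[\omega A_n^4]\le13\big(1-\sqrt{\lambda_n/\lambda_1}\big)^{-2},$$
and the same bound holds for $B_n$. Since $\xi_n^2\le\lambda_n(A_n^4+B_n^4)/4$, we obtain
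$$G_{nn}\le7\lambda_n\big(1-\sqrt{\lambda_n/\lambda_1}\big)^{-2}.$$
Substituting into (10) proves (c). ∎

## Appendix C. Helper Lemmas

**Lemma C.1 (Size biasing).** Let $\boldsymbol\ell=\sum_iw_i^2\mathbf c_i$ with $\mathbf c_i\in[0,\infty)^K$. Let $\omega=\phi(\boldsymbol\ell)\ge0$, and suppose that each $g_i=\mathbb E[\omega w_i^2]$ lies in $(0,\infty)$.

**(i)** If $\phi$ is nondecreasing and $\mathbf c_i\ge\mathbf c_j$, then $g_i\ge g_j$. The inequality is strict if $\mathbf c_i>\mathbf c_j$ in every coordinate and $\omega$ is not almost surely constant.

**(ii)** If $\mathbf c_i=\lambda_i\mathbf b$ and $\mathbf c_j=\lambda_j\mathbf b$ with $\lambda_i>\lambda_j>0$, then $\lambda_ig_i>\lambda_jg_j$.

*Proof.* Multiplying the $\chi_1^2$ density by its argument gives the $\chi_3^2$ density. So, for an independent exponential variable $X$ of mean $2$,
$$g_i=\mathbb E\,\phi(\boldsymbol\ell+X\mathbf c_i).\tag{11}$$
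This proves the weak inequality in (i).

For strictness, suppose that $g_i=g_j$. Put $\mathbf c'=(\mathbf c_i+\mathbf c_j)/2>0$, and choose $\gamma>1$ with $\gamma\mathbf c'\le\mathbf c_i$. For almost every $\boldsymbol\ell$, the nondecreasing function $f(t)=\phi(\boldsymbol\ell+t\mathbf c')$ satisfies
$$f(\gamma t)\le\phi(\boldsymbol\ell+t\mathbf c_i)=\phi(\boldsymbol\ell+t\mathbf c_j)\le f(t)$$
for almost every $t>0$. Hence $f$ is constant on $(0,\infty)$. Letting $t\to\infty$ shows that this constant is $\sup\phi$. Then (11) gives $\mathbb E[\omega w_i^2]=\sup\phi$, which forces $\omega=\sup\phi$ almost surely.

For (ii), put $F(t)=\mathbb E\,\phi(\boldsymbol\ell+t\mathbf b)\ge0$. By (11),
$$\lambda_ig_i=\frac12\int_0^\infty F(t)\,e^{-t/(2\lambda_i)}\,dt,$$
and the same formula holds for $j$. Since $F$ is not almost everywhere zero, the integral is strictly larger for $\lambda_i$ than for $\lambda_j$. ∎

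**Lemma C.2 (Two Gaussians given their weighted energy).** Let $Z_1,Z_2$ be independent standard normals, and let $p>q>0$. Put
$$s=pZ_1^2+qZ_2^2,\qquad Y=(1-q/p)Z_2^2,\qquad x=\frac s4\Big(\frac1q-\frac1p\Big).$$
Then
$$\mathbb E[Y\mid s]=2x\Big(1-\frac{I_1(x)}{I_0(x)}\Big),\qquad \mathbb E[Y^2\mid s]\le13.$$
In particular, $C_*$ is finite.

*Proof.* Write $\sqrt p\,|Z_1|=\sqrt s\cos\vartheta$ and $\sqrt q\,|Z_2|=\sqrt s\sin\vartheta$, so that $Y=4x\sin^2\vartheta$. Given $s$, the angle has density on $[0,\pi/2]$ proportional to $e^{-2x\sin^2\vartheta}\propto e^{x\cos2\vartheta}$. Thus $\mathbb E[\cos2\vartheta\mid s]=I_1(x)/I_0(x)$, which gives the first formula.

Let $J(x)=\int_0^{\pi/2}e^{-2x\sin^2\vartheta}\,d\vartheta$. On this interval $\frac12\sin\vartheta\ge\vartheta/\pi\ge\sin(\vartheta/\pi)$, so a change of variables gives $J(x/4)\le\pi J(x)$. Hence
$$\mathbb E[e^{3Y/8}\mid s]=J(x/4)/J(x)\le\pi.$$
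Finally, $y^2\le\frac{256}{9e^2}e^{3y/8}$ for $y\ge0$, and $\frac{256\pi}{9e^2}<13$. ∎

**Lemma C.3 (Aligned reweighting lowers entropy).** Let $a$ and $r$ be positive nondecreasing sequences. Then $\operatorname{Ent}((a_ir_i)_i)\le\operatorname{Ent}(a)$, strictly unless $r$ is constant.

*Proof.* Gangavarapu et al. prove a related statement by majorization. For a direct proof, let $p_i^{(s)}\propto a_ir_i^s$ for $s\in[0,1]$. Then
$$\frac d{ds}\operatorname{Ent}(p^{(s)})=-\operatorname{Cov}_{p^{(s)}}(\log a,\log r)-s\operatorname{Var}_{p^{(s)}}(\log r).$$
The covariance is nonnegative because both sequences are nondecreasing. The variance is positive unless $r$ is constant. ∎
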